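# Samplers of Samplers: Exact Simulation of Truncated Gaussians by Nested Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian vectors conditioned to lie in a box are a basic ingredient of Bayesian computation. They can be sampled approximately at low cost, but exact samplers have needed a favorable sign pattern, a small box or a low dimension to be efficient. We remove these restrictions by treating a sampler as a recurrent network driven by noise, and assembling it recursively from contracting modules. For an $n\times n$ precision matrix with unit diagonal and smallest eigenvalue $\lambda$, an exact sample costs $\tilde O(n^2/\lambda)$ operations after one matrix decomposition, for any signs and any box. This matches the known bound for approximate Gibbs sampling. A reduction to this case gives polynomial-time exact sampling for every covariance matrix and every polyhedron. We also show that the ordinary Gibbs sampler contracts in mean square without any Dobrushin condition.

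## 1 Introduction

Many latent-variable models reduce to a Gaussian restricted to a product of intervals. In probit regression, for example, one draw from such a distribution yields one draw from the posterior (Durante, 2019). Approximate sampling is well understood. With the precision matrix scaled to unit diagonal, the Gibbs sampler needs $\tilde O(n/\lambda)$ updates from a suitable start, or $\tilde O(n^2/\lambda)$ operations (Ascolani et al., 2024). Recent samplers for broader log-concave classes also return approximate draws (Liu and Chewi, 2026; Chen et al., 2026).

An efficient *exact* sampler has been sought since shortly after Propp and Wilson (1996) introduced coupling from the past (CFTP). The constructions of Møller (1999), Wilson (2000a) and Beskos and Roberts (2005) rely on monotone or anti-monotone updates. That of Philippe and Robert (2003) is efficient in low dimensions. Fernández et al. (2007) allow any covariance on a bounded box, but report that their method slows rapidly with dimension under strong correlation. The accept-reject method of Botev (2017) is widely used and has no polynomial bound in the dimension.

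For finite state spaces there is also a general reduction from exact sampling to rapid mixing (Göbel et al., 2024). We expect that discretization and rejection would let it reach polynomial expected time here. However, its bound multiplies the relaxation time by the logarithm of the number of states, which is at least of order $n$. It also falls back on an exponential-time computation on rare runs. We therefore ask whether exactness can be had at the price of approximation.

### 1.1 Contraction and Coupling

A system is contracting if all its trajectories under a common input approach one another exponentially fast (Lohmiller and Slotine, 1998). When the input is noise, such a system is a contracting iterated random function (Diaconis and Freedman, 1999). CFTP must account for every initial state at once. For a contracting system, one trajectory and one radius are enough to do so.

Our approach comes from Kozachkov, Ennis and Slotine (2022), who study recurrent networks with monotone activations of bounded slope. We take two ideas from them.

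First, contraction can be made modular: if a few combination rules preserve it, they can be applied recursively to build a large system whose stability is known in advance.

Second, a test on the entrywise absolute value $|\mathbf W|$ of the weights can be very conservative. For symmetric weights, they show that a bound on the top eigenvalue is enough, in a metric built from $\mathbf W$. This matters here because upper and lower bounding chains for a Gaussian propagate their widths through $|\mathbf W|$.

We make three contributions:

- Combination rules for samplers that preserve both the target distribution and contraction. Applied recursively, they give a Markov chain that contracts under every realization of its noise.
- A metric in which the ordinary Gibbs sampler contracts in mean square, and a counterexample showing that its individual updates need not be nonexpansive in any norm.
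- Exact samplers that cost $\tilde O(n^2/\lambda)$ on boxes, nearly linear time for well-conditioned models of bounded degree, and polynomial time on arbitrary polyhedra.

## 2 Sampler of Samplers Model

Fix log-concave functions $f_1,\dots,f_n:\mathbb R\to[0,\infty)$, none of which vanishes almost everywhere. For $\mathbf B\succ0$ and $\mathbf h\in\mathbb R^n$, define the probability density

$$\pi_{\mathbf B,\mathbf h}(\mathbf x)\propto\exp\left(-\tfrac12\mathbf x^T\mathbf B\mathbf x+\mathbf h^T\mathbf x\right)\prod_{i=1}^nf_i(x_i).\tag{1}$$

The target is $\pi=\pi_{\mathbf A,\mathbf 0}$. If each $f_i$ is the indicator of an interval, bounded or not, then $\pi$ is a truncated Gaussian with its untruncated mean moved to the origin. The choice $f_i(y)=e^{b_iy-\tau|y|}$ gives the Bayesian Lasso.

We are given a number $\lambda$ with $0<\lambda\le\lambda_{\min}(\mathbf A)$, and we write

$$\kappa=\|\mathbf A\|/\lambda,\qquad L=\max_i\sum_j|A_{ij}|.$$

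Norms are Euclidean, and $\operatorname{nnz}(\mathbf A)$ is the number of nonzero entries. Rescaling coordinates preserves the form (1), so we may take $A_{ii}=1$ when convenient.

For $\ell>0$ and $u\in(0,1)$, let $\phi_i^\ell(h,u)$ be the $u$-quantile of the density proportional to $f_i(y)e^{-\ell y^2/2+hy}$. For an interval, it has a closed form in terms of the normal distribution function $\Phi$ and its inverse.

As is usual in exact simulation, we count operations on real numbers. Arithmetic, comparisons, rounding, elementary functions, $\Phi$, the quantiles $\phi_i^\ell$, and uniform or normal variates each cost one operation. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

The link to recurrent networks is a standard consequence of log-concavity. All proofs are in Appendix B.

**Lemma 1 (Quantiles Are Activation Functions).** *For every $u\in(0,1)$ and $h<h'$,*

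$$0\le\phi_i^\ell(h',u)-\phi_i^\ell(h,u)\le(h'-h)/\ell.$$

Once its random number is fixed, a coordinate update is thus a neuron with a monotone activation of slope at most $1/\ell$.

A **module for $\mathbf B$** is a random map $G(\mathbf x,\mathbf h)$ with the following property: for each $\mathbf h$, if $\mathbf X\sim\pi_{\mathbf B,\mathbf h}$ is independent of $G$, then $G(\mathbf X,\mathbf h)\sim\pi_{\mathbf B,\mathbf h}$. The module has **leak** $\ell>0$ and **rate** $\gamma\in(0,1]$ if every realization satisfies

$$\|G(\mathbf x,\mathbf h)-G(\mathbf x',\mathbf h')\|\le(1-\gamma)\|\mathbf x-\mathbf x'\|+\frac{\gamma}{\ell}\|\mathbf h-\mathbf h'\|\tag{2}$$

for all $\mathbf x,\mathbf x',\mathbf h,\mathbf h'\in\mathbb R^n$.

The **elementary module** for $\ell\mathbf I$ returns $(\phi_i^\ell(h_i,U_i))_{i\le n}$, where the $U_i$ are independent and uniform. By Lemma 1 it has leak $\ell$ and rate $1$.

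### 2.1 Noisy Linear Feedback Preserves Both the Target and Contraction

**Theorem 1 (Combination Rules).** *Let $G$ be a module for $\mathbf B$ with leak $\ell$ and rate $\gamma$.*

*(a) Series. If $G'$ is an independent copy of $G$, then $G'(G(\mathbf x,\mathbf h),\mathbf h)$ is a module for $\mathbf B$ with leak $\ell$ and rate $2\gamma-\gamma^2$.*

*(b) Feedback. Let $\mathbf C=\mathbf F\mathbf F^T\preceq c\mathbf I$, with $c<\ell$ and $\mathbf B-\mathbf C\succ0$. If $\boldsymbol\eta$ is an independent standard normal vector, then*

$$G\big(\mathbf x,\ \mathbf h+\mathbf F(\mathbf F^T\mathbf x+\boldsymbol\eta)\big)$$

*is a module for $\mathbf B-\mathbf C$ with leak $\ell-c$ and rate $\gamma(\ell-c)/\ell$.*

The auxiliary Gaussian in (b) is the Hubbard–Stratonovich device, used for sampling by Martens and Sutskever (2010) and Marnissi et al. (2018). It is closely related to the proximal sampler (Lee et al., 2021). Our feedback must preserve a distribution, so it is symmetric and obeys a small-gain condition, whereas the feedback of Kozachkov et al. is skew-symmetric.

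**Nesting.** Both rules return an object of the kind they accept, and neither requires the inner module to have converged. Rule (a) almost doubles a small rate, while rule (b) with $c=\ell/2$ halves it. Alternating the two therefore loses very little per level.

## 3 Two Ways to Build a Contracting Sampler

The simplest construction closes one feedback loop around an elementary module.

**Theorem 2 (Sparse Weights).** *There is a module for $\mathbf A$ with rate $\lambda/L$ that takes $O(\operatorname{nnz}(\mathbf A))$ operations to construct and to evaluate.*

This is efficient when the rows of $\mathbf A$ have few nonzero entries. For a dense matrix with unit diagonal, $L$ can be of order $n$. A few stiff directions then force small steps in every direction. Recursion avoids this loss.

**Theorem 3 (Nested Spectral Weights).** *After $O(n^3\log(2n\kappa))$ operations of preprocessing, there is a module for $\mathbf A$ with rate at least $1/\log_2(12\kappa)$ that takes $O(n\operatorname{tr}(\mathbf A)/\lambda)$ operations to evaluate.*

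The construction assigns one feedback loop to each octave of the spectrum. A loop at depth $k$ runs $2^k$ times, as in the W-cycle of multigrid Monte Carlo (Goodman and Sokal, 1989). Its weight matrix differs from a multiple of the identity only along eigenvalues of order $2^k\lambda$ or larger. The trace limits the number of those eigenvalues, so the loops that run most often are the cheapest.

### 3.1 Is the Ordinary Gibbs Sampler Contracting?

Take $A_{ii}=1$ and $\mathbf W=\mathbf I-\mathbf A$. The random-scan Gibbs sampler chooses $i$ uniformly and sets

$$x_i\leftarrow\phi_i^1\big((\mathbf W\mathbf x)_i,U\big).\tag{3}$$

This is an asynchronous network with symmetric weights $\mathbf W\prec\mathbf I$. The symmetric-weight theorem of Kozachkov et al. suggests looking for a metric that depends on $\mathbf W$, and $2\mathbf I-\mathbf W$ works.

**Theorem 4 (Symmetric Weights, Random Updates).** *Let $A_{ii}=1$ and $\mathbf M=\mathbf I+\mathbf A$. Apply (3) to two states with the same $i$ and $U$. Their differences $\boldsymbol\delta$ before and $\boldsymbol\delta_+$ after the update satisfy*

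$$\mathbb E\,\boldsymbol\delta_+^T\mathbf M\boldsymbol\delta_+\le\left(1-\frac{2\lambda}{(1+\lambda)n}\right)\boldsymbol\delta^T\mathbf M\boldsymbol\delta.$$

The Gibbs sampler is therefore a Wasserstein contraction for every target of the form (1). The earlier results of this kind that we know assume a Dobrushin-type condition (Wang and Wu, 2014), or use the projection structure of an untruncated Gaussian (Amit, 1991).

The rate is nearly optimal. When all $f_i\equiv1$, the mean difference evolves by $\mathbf I-\mathbf A/n$, so no constant metric gives a factor below $(1-\lambda_{\min}(\mathbf A)/n)^2$.

Theorem 4 controls each pair of states on average. To enclose all states at once we use a bound for every realization, and the Gibbs sampler does not provide one.

**Theorem 5.** *For the Gaussian on the positive orthant with precision matrix*

$$\mathbf A=\begin{bmatrix}1&-5/6&-5/6\\-5/6&1&1/2\\-5/6&1/2&1\end{bmatrix}\succ0,$$

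*there is no norm in which all the updates (3) are nonexpansive.*

For this reason the exact samplers below use Theorems 2 and 3.

## 4 Contracting Samplers Give Exact Samples

### 4.1 The Algorithm

Let $\mathbf Y\sim\pi_{(\lambda/2)\mathbf I,\mathbf 0}$, which has independent coordinates. Let $s$ be a known upper bound on $\mathbb E\|\mathbf Y\|^2$. For a box at distance $D$ from the origin, $s=2D^2+4n/\lambda$ is valid (Appendix B.7).

The proof of Theorem 2 gives a sparse factorization $L\mathbf I-\mathbf A=\mathbf F\mathbf F^T$, where $\mathbf F$ has $p\le\operatorname{nnz}(\mathbf A)$ columns. Given a module $G$ for $\mathbf A$ with rate $\gamma$, set

$$T=\left\lceil\gamma^{-1}\log\left(1+4p\sqrt{8\kappa sL}\right)\right\rceil.$$

A **block** is the random map on $\mathbb R^n$ formed by three independent stages.

1. **Confine.** Let $w(\mathbf x)=\exp(-\frac12\mathbf x^T(\mathbf A-\frac\lambda2\mathbf I)\mathbf x)$. Draw $\mathbf Y$ and a uniform $U$. Replace $\mathbf x$ by $\mathbf Y$ if $U\le w(\mathbf Y)/w(\mathbf x)$.
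2. **Contract.** Apply $T$ independent copies of $G(\cdot,\mathbf 0)$.
3. **Merge.** For each $j\le p$, independently draw $\rho_j$ from the chi distribution with three degrees of freedom and $V_j$ uniformly from $(0,1)$. Round $(\mathbf F^T\mathbf x)_j$ to the nearest point $v_j$ of the grid $2\rho_j(\mathbb Z+V_j)$. Return the output of the elementary module for $L\mathbf I$ with input $\mathbf h=\mathbf F\mathbf v$.

Let $\bar{\mathbf x}$ be the image of the origin under stage 2 alone. The block is **certified** if both of the following hold:

- $\|\mathbf Y\|^2\le4s$.
- For each $j$, the number $(\mathbf F^T\bar{\mathbf x})_j$ is more than $1/(4p)$ away from every midpoint between consecutive points of its grid.

Certification depends only on the noise of the block.

The algorithm applies independent blocks to an arbitrary initial state. It **returns the state held just before the second certified block**.

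This outer procedure is assembled from known parts. Stage 1 is due to Murdoch (2000), the rounding in stage 3 is the multishift coupler of Wilson (2000a), and the stopping rule is read-once CFTP (Wilson, 2000b). Beskos and Roberts (2005) also bring states close together and then merge them in one step. The new ingredient is stage 2, where contraction takes the place of monotonicity.

### 4.2 Results

**Theorem 6 (Exact Sampling on Product Domains).** *The output has distribution exactly $\pi$. The number of blocks is a sum of two independent geometric variables, each of mean at most $2$. With $\mathcal L=\log(2n\kappa(1+\lambda s))$, one block costs*

$$O\left(\operatorname{nnz}(\mathbf A)\,\frac L\lambda\,\mathcal L\right)\qquad\text{or}\qquad O\left(\frac{n\operatorname{tr}(\mathbf A)}{\lambda}\,\log(2\kappa)\,\mathcal L\right)$$

*operations, using the module of Theorem 2 or Theorem 3 respectively.*

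Table 1 compares these bounds with earlier work. The box enters only through the logarithm of its distance from the mean, so it may be unbounded or have very small probability.

| Method | Exact? | Scope | Cost per sample |
|---|---|---|---|
| Gibbs (Ascolani et al., 2024) | no | any box | $\tilde O(\operatorname{nnz}(\mathbf A)/\lambda)$ |
| Beskos and Roberts (2005) | yes | $A_{ij}\le0$ for $i\ne j$ | not applicable to general signs |
| Fernández et al. (2007) | yes | bounded box | no polynomial bound |
| Botev (2017) | yes | any box | no polynomial bound |
| **Theorem 6, sparse** | yes | any box | $\tilde O(\operatorname{nnz}(\mathbf A)L/\lambda)$ |
| **Theorem 6, nested** | yes | any box | $\tilde O(n^2/\lambda)$ after preprocessing |

*Table 1: Samplers for Gaussians truncated to a box, with $A_{ii}=1$.*

Two cases from Fernández et al. (2007) illustrate the gain. For $\mathbf A=\frac12\mathbf I+\frac12\mathbf 1\mathbf 1^T$ on $[0,\frac12]^n$, they observed growth like $n^4$ up to $n\approx30$. Theorem 6 gives $O(n^2\log^2n)$ per sample on every box at polynomial distance from the mean.

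For neighbor interactions and sufficiently small boxes, they anticipated $(n\log n)^2$. When $L/\lambda$ is bounded, Theorem 6 gives $O(n\log n)$, again on every box at polynomial distance.

The dependence on $\lambda$ can be removed. A badly conditioned problem, even with general linear constraints, reduces to a polynomially conditioned box problem in a larger space. Write $B_r$ for the closed ball of radius $r$ about the origin.

**Theorem 7 (Any Covariance, Any Polyhedron).** *Let $P\subseteq\mathbb R^n$ be an intersection of $m\ge1$ closed half-spaces. Let $q$ be a convex polynomial of degree at most two with $\min_Pq=0$. Suppose that*

$$B_1\subseteq S:=\{\mathbf x\in P:q(\mathbf x)\le1\}\subseteq B_R.\tag{4}$$

*Then the density proportional to $e^{-q}\mathbf 1_P$ can be sampled exactly in $\tilde O((n+m)m^2n^4R^2)$ expected operations. The ratio of the running time to this bound has exponential tails.*

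*Consequently, for rational data, any nondegenerate Gaussian restricted to a full-dimensional polyhedron can be sampled exactly in an expected number of operations polynomial in the input length. The same holds for the uniform distribution on a full-dimensional polytope.*

## 5 Discussion

Efficient CFTP for Gaussian models has usually depended on an order on the state space. Our results show that a contraction bound can serve the same purpose, and that such a bound is insensitive to the signs of the interactions. The standard Gibbs sampler contracts only on average, so we built a different chain. Modularity lets that chain follow the spectrum of $\mathbf A$ while its contraction bound is carried from level to level by the single inequality (2).

The same rules accept any inner module satisfying (2). Modules for constraints that involve several coordinates might therefore give a much better exponent in Theorem 7.

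# Appendix

## A Limitations

Exactness refers to the real-number model of Section 2. We do not analyze finite precision, and we report no experiments. For general $f_i$, we assume access to the one-dimensional quantiles and to the bound $s$.

For sparse matrices, the bound without preprocessing exceeds the approximate Gibbs bound by the factor $L$. The exponent in Theorem 7 is too large for practical use and has not been optimized.

## B Proofs

### B.1 Proof of Lemma 1

Suppose that $Y_1,Y_2$ have densities satisfying $p_1(y)p_2(w)\le p_2(y)p_1(w)$ whenever $w<y$. Integrating over $w\le t<y$ gives

$$\Pr(Y_1>t)\Pr(Y_2\le t)\le\Pr(Y_2>t)\Pr(Y_1\le t).$$

Hence $\Pr(Y_1>t)\le\Pr(Y_2>t)$, and each quantile of $Y_1$ is at most the same quantile of $Y_2$.

Let $Y$ and $Y'$ correspond to the fields $h$ and $h'$. Their density ratio is proportional to $e^{(h'-h)y}$, so the criterion applies to $(Y,Y')$. This gives the lower bound.

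For the upper bound, put $a=(h'-h)/\ell$. The density of $Y'-a$ is proportional to $f_i(y+a)e^{-\ell y^2/2+hy}$. If $w<y$, then $y$ and $w+a$ lie between $w$ and $y+a$ and have the same sum as those endpoints. Log-concavity therefore gives

$$f_i(y+a)f_i(w)\le f_i(y)f_i(w+a).$$

The criterion now applies to $(Y'-a,Y)$. ∎

### B.2 Proof of Theorem 1

(a) Each factor preserves $\pi_{\mathbf B,\mathbf h}$. Applying (2) twice gives the coefficient $(1-\gamma)^2$ for the state. The coefficient for the input is $(1-\gamma)\gamma/\ell+\gamma/\ell=(2\gamma-\gamma^2)/\ell$.

(b) Let $\mathbf X\sim\pi_{\mathbf B-\mathbf C,\mathbf h}$ and $\mathbf V=\mathbf F^T\mathbf X+\boldsymbol\eta$. Their joint density is proportional to

$$\pi_{\mathbf B-\mathbf C,\mathbf h}(\mathbf x)\exp\left(-\tfrac12\|\mathbf v-\mathbf F^T\mathbf x\|^2\right).$$

Expanding the square shows that the law of $\mathbf X$ given $\mathbf V=\mathbf v$ is $\pi_{\mathbf B,\mathbf h+\mathbf F\mathbf v}$. The map $G(\cdot,\mathbf h+\mathbf F\mathbf v)$ preserves this conditional law. The output therefore has the same law as $\mathbf X$.

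For fixed $\boldsymbol\eta$, two inputs passed to $G$ differ by at most $\|\mathbf h-\mathbf h'\|+c\|\mathbf x-\mathbf x'\|$. By (2), the outputs differ by at most

$$\left(1-\gamma+\frac{\gamma c}{\ell}\right)\|\mathbf x-\mathbf x'\|+\frac\gamma\ell\|\mathbf h-\mathbf h'\|.$$

This is (2) with leak $\ell-c$ and rate $\gamma(\ell-c)/\ell$. ∎

### B.3 Proof of Theorem 2

For $i<j$ with $A_{ij}\ne0$, put $\mathbf u_{ij}=\mathbf e_i-\operatorname{sgn}(A_{ij})\mathbf e_j$. Comparing entries shows that

$$L\mathbf I-\mathbf A=\sum_{i<j,\ A_{ij}\ne0}|A_{ij}|\,\mathbf u_{ij}\mathbf u_{ij}^T+\sum_i\Big(L-\sum_j|A_{ij}|\Big)\mathbf e_i\mathbf e_i^T.$$

All coefficients are nonnegative. Thus $L\mathbf I-\mathbf A=\mathbf F\mathbf F^T$, where $\mathbf F$ has one column for each term. There are $p\le\operatorname{nnz}(\mathbf A)$ columns, each with at most two nonzero entries.

Since $\mathbf F\mathbf F^T\preceq(L-\lambda)\mathbf I$, we may apply Theorem 1(b) to the elementary module for $L\mathbf I$ with $c=L-\lambda$. ∎

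### B.4 Proof of Theorem 3

*Preprocessing.* An approximate eigendecomposition is enough. We compute an orthogonal $\mathbf Q$ and numbers $a_j$ such that

$$\mathbf A\preceq\tilde{\mathbf A}:=\mathbf Q\operatorname{diag}(a_j)\mathbf Q^T\preceq\mathbf A+\tfrac\lambda2\mathbf I.\tag{5}$$

To do so, apply Jacobi rotations. At each step, take the row with the largest off-diagonal norm and eliminate its off-diagonal entry of largest magnitude. This multiplies the squared off-diagonal Frobenius norm by at most $1-2/n^2$. It costs $O(n)$ operations, since only two row norms change.

After $O(n^2\log(2n\kappa))$ rotations, the off-diagonal part has norm at most $\lambda/4$. Adding $\lambda/4$ to each diagonal entry gives numbers $a_j$ satisfying (5). In particular,

$$a_j\ge\lambda,\qquad\max_ja_j\le\tfrac32\|\mathbf A\|,\qquad\sum_ja_j\le\tfrac32\operatorname{tr}\mathbf A.$$

*Levels.* Put $\ell_k=2^{k-1}\lambda$. Let $K\ge1$ be the least index with $\ell_K\ge\max_ja_j$, so that $2^K\le6\kappa$. Define

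$$\mathbf B_0=\mathbf A,\qquad\mathbf B_k=\mathbf Q\operatorname{diag}\big(\max(a_j,\ell_k)\big)\mathbf Q^T\quad(1\le k\le K).$$

Then $\mathbf B_1=\tilde{\mathbf A}$ and $\mathbf B_K=\ell_K\mathbf I$. The increments $\mathbf C_k=\mathbf B_{k+1}-\mathbf B_k$ satisfy

$$0\preceq\mathbf C_k\preceq\ell_k\mathbf I\qquad(0\le k<K).$$

For $k=0$ this is (5). For $k\ge1$, the eigenvalues of $\mathbf C_k$ are $\max(a_j,2\ell_k)-\max(a_j,\ell_k)$, which lie in $[0,\ell_k]$.

Factor $\mathbf C_0=\mathbf F_0\mathbf F_0^T$ by pivoted Cholesky decomposition, in $O(n^3)$ operations. For $k\ge1$ take $\mathbf F_k=\mathbf C_k^{1/2}$.

*Recursion.* Let $G_K$ be the elementary module for $\mathbf B_K$. To obtain $G_k$, put two independent copies of $G_{k+1}$ in series. Then apply Theorem 1(b) to the pair, with $\mathbf F_k$ and $c=\ell_k$. By induction, $G_k$ is a module for $\mathbf B_k$ with leak $\ell_k$ and rate

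$$\gamma_k=\gamma_{k+1}-\tfrac12\gamma_{k+1}^2,\qquad\gamma_K=1.$$

Taking reciprocals gives

$$\frac1{\gamma_k}=\frac1{\gamma_{k+1}}+\frac1{2-\gamma_{k+1}}\le\frac1{\gamma_{k+1}}+1.$$

Hence $1/\gamma_0\le K+1\le\log_2(12\kappa)$.

*Cost.* One call to $G_0$ makes $2^k$ calls to $G_k$. Level $0$ costs $O(n^2)$, and each call at level $K$ costs $O(n)$.

For $1\le k<K$, let $r_k=\#\{j:a_j>\ell_k\}$. The matrix $\mathbf F_k$ equals $\sqrt{\ell_k}\,\mathbf I$ plus a correction along $r_k$ known columns of $\mathbf Q$. It can therefore be applied in $O(n(1+r_k))$ operations. Moreover,

$$\sum_{k\ge1}2^kr_k=\sum_j\ \sum_{k\ge1:\ 2^k<2a_j/\lambda}2^k\le\sum_j\frac{4a_j}\lambda\le\frac{6\operatorname{tr}\mathbf A}\lambda.$$

The total cost is $O(n^2+n\kappa+n\operatorname{tr}(\mathbf A)/\lambda)$. Both $n$ and $\kappa$ are at most $\operatorname{tr}(\mathbf A)/\lambda$, which completes the proof. ∎

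### B.5 Proof of Theorem 4

Suppose that coordinate $i$ is updated, and put $w=(\mathbf W\boldsymbol\delta)_i$. By Lemma 1, the new difference $y$ in that coordinate lies between $0$ and $w$. Thus $y(y-w)\le0$.

Since $M_{ii}=2$ and $(\mathbf M\boldsymbol\delta)_i=2\delta_i-w$,

$$\begin{aligned}\boldsymbol\delta_+^T\mathbf M\boldsymbol\delta_+-\boldsymbol\delta^T\mathbf M\boldsymbol\delta&=2(y-\delta_i)(2\delta_i-w)+2(y-\delta_i)^2\\&=2y(y-w)-2\delta_i(\delta_i-w)\\&\le-2\delta_i(\mathbf A\boldsymbol\delta)_i.\end{aligned}$$

Averaging over $i$ bounds the expected change by $-\frac2n\boldsymbol\delta^T\mathbf A\boldsymbol\delta$. The claim follows from $\mathbf A\succeq\frac\lambda{1+\lambda}\mathbf M$. ∎

### B.6 Proof of Theorem 5

The leading principal minors of $\mathbf A$ are $1$, $11/36$ and $1/18$, so $\mathbf A\succ0$.

On $[0,\infty)$, the quantile $\phi=\phi^1_i(h,u)$ solves $\Phi(h-\phi)=(1-u)\Phi(h)$. With $r=\Phi'/\Phi$, logarithmic differentiation gives

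$$\partial_h\phi=1-\frac{r(h)}{r(h-\phi)}.$$

For fixed $h$, the quantile ranges over $(0,\infty)$ as $u$ ranges over $(0,1)$. Since $r(t)\to\infty$ as $t\to-\infty$, the slope takes every value $d\in(0,1)$.

Suppose that all updates are nonexpansive in some norm. Differentiating at an interior point shows that the linear maps $\delta_i\leftarrow d\,(\mathbf W\boldsymbol\delta)_i$ are nonexpansive for all $d\in(0,1)$. By continuity, this also holds for $d=0$ and $d=1$.

Apply these maps to coordinates $2,3,1$ with $d=1$, and then to coordinates $2,3$ with $d=0$:

$$(1,0,0)\to\left(1,\tfrac56,0\right)\to\left(1,\tfrac56,\tfrac5{12}\right)\to\left(\tfrac{25}{24},\tfrac56,\tfrac5{12}\right)\to\left(\tfrac{25}{24},0,0\right).$$

The norm has grown by the factor $25/24$, a contradiction. ∎

### B.7 Proof of Theorem 6

*A block preserves $\pi$.* Stage 1 is an independence Metropolis step, because $w$ is proportional to the ratio of the target and proposal densities. Stage 2 preserves $\pi$ by the definition of a module.

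For stage 3, fix $\mathbf x$. Given $\rho_j$, the rounding error $v_j-(\mathbf F^T\mathbf x)_j$ is uniform on $[-\rho_j,\rho_j]$. Its unconditional density at $t$ is

$$\int_{|t|}^\infty\frac1{2\rho}\sqrt{\frac2\pi}\,\rho^2e^{-\rho^2/2}\,d\rho=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.$$

The errors are independent across $j$. Stage 3 therefore has the same transition kernel as the module of Theorem 2 with input $\mathbf 0$, and so it preserves $\pi$.

*A certified block is a constant map.* After stage 1, every state satisfies $w(\mathbf x)\ge w(\mathbf Y)$, whether or not it moved. Hence

$$\tfrac\lambda2\|\mathbf x\|^2\le\mathbf x^T\left(\mathbf A-\tfrac\lambda2\mathbf I\right)\mathbf x\le\|\mathbf A\|\,\|\mathbf Y\|^2.$$

In a certified block, this gives $\|\mathbf x\|\le\sqrt{8\kappa s}$. By (2), after stage 2 every state lies within $e^{-\gamma T}\sqrt{8\kappa s}$ of $\bar{\mathbf x}$. Since $\|\mathbf F\|\le\sqrt L$, the choice of $T$ gives

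$$\|\mathbf F^T(\mathbf x-\bar{\mathbf x})\|\le\frac1{4p}.$$

All states are therefore rounded to the same $\mathbf v$ and have the same output.

*Certification has probability $\alpha\ge1/2$.* Markov's inequality gives $\Pr(\|\mathbf Y\|^2>4s)\le1/4$. The midpoints of the $j$th grid have spacing $2\rho_j$ and a uniform offset, independent of $\bar{\mathbf x}$. The probability that one lies within $1/(4p)$ of $(\mathbf F^T\bar{\mathbf x})_j$ is at most

$$\frac1{4p}\,\mathbb E\frac1{\rho_j}=\frac1{4p}\sqrt{\frac2\pi}<\frac1{4p}.$$

A union bound gives $\alpha\ge1/2$. This also proves the claim about the number of blocks.

*The output is exact.* Let $\nu$ be the law of the constant value of a block, conditioned on certification. Let $\mathsf K$ be the transition kernel of a block, conditioned on no certification. Certification is independent of the incoming state, so invariance reads

$$\pi=\alpha\nu+(1-\alpha)\pi\mathsf K.$$

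Iterating gives $\pi=\sum_{k\ge0}\alpha(1-\alpha)^k\nu\mathsf K^k$.

After the first certified block, the state has law $\nu$. With probability $\alpha(1-\alpha)^k$, exactly $k$ uncertified blocks then precede the next certified one. The series above is thus the law of the output.

*Cost.* We have $p\le n^2$ and $L\le\sqrt n\,\kappa\lambda$, so $T=O(\mathcal L/\gamma)$. A block evaluates $T$ modules on two trajectories, namely the current state and the reference trajectory ending at $\bar{\mathbf x}$. Stages 1 and 3 cost $O(\operatorname{nnz}(\mathbf A))$. Theorems 2 and 3 now give the two bounds.

*The value of $s$ for a box.* Let $y_i^*$ be the point of the closure of the $i$th interval nearest to zero. On that interval, $(y-y_i^*)^2\le(y-y_i^*)y$. Integration by parts against the density proportional to $e^{-\lambda y^2/4}$ gives

$$\tfrac\lambda2\,\mathbb E[(Y_i-y_i^*)Y_i]\le1,$$

because the boundary terms are nonpositive. Thus $\mathbb E\|\mathbf Y-\mathbf y^*\|^2\le2n/\lambda$, and $\mathbb E\|\mathbf Y\|^2\le2D^2+4n/\lambda$. ∎

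### B.8 Proof of Theorem 7

Write $P=\{\mathbf x:\mathbf N\mathbf x\le\mathbf b\}$, where the rows of $\mathbf N$ have unit length. By (4), every $b_j\ge1$.

Write $q(\mathbf x)=\frac12\mathbf x^T\mathbf H\mathbf x+\mathbf c^T\mathbf x+q(\mathbf 0)$. Since $0\le q\le1$ on $B_1$, evaluating $q$ at opposite unit vectors gives $\|\mathbf H\|\le2$ and $\|\mathbf c\|\le1/2$. Set

$$t=\sqrt{2\log(2m)},\qquad\sigma=\frac1{(n+1)t},\qquad R'=6R\big(n\log(6Rn)+1\big),\qquad\varepsilon=(R')^{-2}.$$

*An auxiliary box problem.* On $\mathbb R^{n+m}$, consider the density proportional to

$$\exp\left(-q(\mathbf x)-\frac\varepsilon2\|\mathbf x\|^2-\frac{\|\mathbf z-\mathbf N\mathbf x\|^2}{2\sigma^2}\right)\prod_{j=1}^m\mathbf 1\{z_j\le b_j+\sigma t\}.\tag{6}$$

This is a Gaussian truncated to a box. Its precision matrix has trace at most $3n+2m/\sigma^2$. We also have

$$\|\mathbf x\|^2+\|\mathbf z\|^2\le(2m+1)\|\mathbf x\|^2+2\|\mathbf z-\mathbf N\mathbf x\|^2.$$

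Since $\varepsilon,\sigma\le1$, the smallest eigenvalue is at least $\hat\lambda=\varepsilon/(2m+1)$.

The box contains the origin, and the untruncated mean has norm at most $1/\hat\lambda$. After translating by this mean, Theorems 3 and 6 sample (6) exactly in $\tilde O((n+m)m^2n^4R^2)$ expected operations, including preprocessing.

The $\mathbf x$-marginal of (6) is proportional to the explicit function

$$g(\mathbf x)=e^{-q(\mathbf x)-\varepsilon\|\mathbf x\|^2/2}\prod_{j=1}^m\Phi\left(t+\frac{b_j-(\mathbf N\mathbf x)_j}\sigma\right).$$

*A lower bound on $g$.* On $P$, the product is at least $\Phi(t)^m\ge1-\frac m2e^{-t^2/2}=\frac34$. Since $\frac34e^{-1/2}>\frac25$,

$$g\ge\tfrac25e^{-q}\quad\text{on }P\cap B_{R'}.\tag{7}$$

*The mass of $g$.* Let $Z=\int_Pe^{-q}$. Let $\boldsymbol\xi$ be standard normal in $\mathbb R^m$, and put

$$\xi^*=\max(0,\xi_1,\dots,\xi_m),\qquad\theta=\sigma(t+\xi^*).$$

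The product in $g$ is the probability that $(\mathbf N\mathbf x)_j\le b_j+\sigma(t+\xi_j)$ for all $j$. Because $b_j\ge1$, this event implies $\mathbf x\in(1+\theta)P$.

For $\mathbf y\in P$, convexity gives

$$q((1+\theta)\mathbf y)\ge(1+\theta)q(\mathbf y)-\theta q(\mathbf 0)\ge q(\mathbf y)-\theta.$$

A change of variables now yields

$$\int g\le\mathbb E\int_{(1+\theta)P}e^{-q}\le Z\,\mathbb Ee^{(n+1)\theta}=eZ\,\mathbb Ee^{\xi^*/t}.$$

We have $t^2>1$ and $\mathbb Ee^{t\xi^*}\le1+me^{t^2/2}=1+2m^2\le e^{t^2}$. Jensen's inequality gives $\mathbb Ee^{\xi^*/t}\le(\mathbb Ee^{t\xi^*})^{1/t^2}\le e$. Therefore

$$\int g\le e^2Z.\tag{8}$$

*The far tail.* Let $\mathbf x_*$ minimize $q$ on $P$. If $\mathbf x\in P$ and $\|\mathbf x\|>R$, then $q(\mathbf x)>1$. By convexity, $\mathbf x_*+(\mathbf x-\mathbf x_*)/q(\mathbf x)$ lies in $S$. It follows that $\|\mathbf x-\mathbf x_*\|\le2Rq(\mathbf x)$, and so $\|\mathbf x\|\le3Rq(\mathbf x)$.

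By the choice of $R'$, on $P\setminus B_{R'}$ we have

$$e^{-q(\mathbf x)}\le e^{-R'/(6R)}e^{-\|\mathbf x\|/(6R)}\le\psi(\mathbf x):=\frac{e^{-\|\mathbf x\|/(6R)}}{e\,n!\,(6R)^n}.\tag{9}$$

The integral of $\psi$ over $\mathbb R^n$ is $\operatorname{vol}(B_1)/e$. To sample from its normalization, multiply a uniform direction by $6R$ times a sum of $n$ independent standard exponentials.

*Rejection.* Draw $\mathbf X$ with density $g/\int g$, and take one of three mutually exclusive actions.

1. With probability $\dfrac{e^{-q(\mathbf X)}\mathbf 1_{P\cap B_{R'}}(\mathbf X)}{5g(\mathbf X)}$, output $\mathbf X$.
2. With probability $\dfrac{\mathbf 1_{B_1}(\mathbf X)}{5e\,g(\mathbf X)}$, draw $\mathbf X'$ with density $\psi/\int\psi$. Output it with probability $e^{-q(\mathbf X')}\mathbf 1_{P\setminus B_{R'}}(\mathbf X')/\psi(\mathbf X')$, and otherwise restart.
3. With the remaining probability, restart.

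These are valid probabilities by (7), (9) and the bound $e^{-q}\ge1/e$ on $B_1$.

The second action is taken with probability $\operatorname{vol}(B_1)/(5e\int g)=\int\psi/(5\int g)$. The first two actions together therefore produce an output with sub-probability density

$$\frac{e^{-q}\mathbf 1_{P\cap B_{R'}}+e^{-q}\mathbf 1_{P\setminus B_{R'}}}{5\int g}=\frac{e^{-q}\mathbf 1_P}{5\int g}.$$

The output is thus exact. By (8), a round succeeds with probability at least $1/(5e^2)$.

The probability of more than $k$ rounds is exponentially small in $k$. So is the probability that $k$ independent draws from (6) use more than $8k$ blocks in total. This proves the tail bound.

*Rational data.* We use two published results.

- A convex quadratic program with rational data can be solved exactly in polynomial time (Kozlov et al., 1979).
- Suppose a convex body has a separation oracle, lies in $B_{2^\beta}$, and contains some ball of radius $2^{-\beta}$. Then an affine map placing it between $B_1$ and $B_{(n+1)\sqrt n}$ can be computed in time polynomial in $n$ and $\beta$ (Grötschel et al., 1988, Theorem 4.6.1).

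The first result lets us normalize $\min_Pq=0$. The set $S$ then has a polynomial-time separation oracle. It lies in a ball whose radius has polynomial bit length, because either $\mathbf H\succ0$ is rational or $P$ is a rational polytope.

The full-dimensional rational polyhedron $P$ contains a ball whose center and radius have polynomial bit length. On that ball, $q$ is bounded by some $q_0\ge1$ of polynomial bit length. Shrinking the ball toward $\mathbf x_*$ by the factor $1/q_0$ gives a ball inside $S$.

The second result therefore applies with polynomial $\beta$, and it gives (4) with $R=(n+1)\sqrt n$. We sample in the new coordinates and map the result back. ∎
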